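\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Boundedness Proof for the Extended State Distributed Kalman Filter with Bounded Measurement Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the boundedness theorem of He, Zhang, Xue and Fang for the extended state distributed Kalman filter. The setting is theirs: collective observability, jointly strongly connected topologies, bounded noise and system matrices in a compact nonsingular set. Adding the identity to each covariance bound makes the bounds of neighboring sensors directly comparable, and one trace inequality then gives the result. No lower bound on the covariances and no product of adjacency matrices is needed. The printed statement omits two conditions, and counterexamples show that neither can simply be dropped. Boundedness requires a restriction on the sensors, for which we take the customary upper bound on the measurement information. Exact consistency requires a restriction on the process noise, such as being uncorrelated with the increment of the uncertain dynamics. Without the latter, we prove consistency up to the factor $1+\theta$, where $\theta$ is the parameter of the filter.
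\end{abstract}

\section{Introduction}

In a sensor network, a single node often observes only part of the state and must learn the rest from its neighbors. Covariance intersection \cite{JU} lets it fuse their estimates without knowing how the errors are correlated, and supplies a computable bound on the error covariance. The basic stability question is whether this bound stays finite when the system is observable only by the network as a whole.

For time-invariant linear systems, the question was answered in \cite{BC}. Time-varying systems were treated in \cite{HXF}, jointly connected topologies in \cite{WR}, and convergence of the bounds in \cite{QDDS}. For nonlinear uncertain dynamics, He, Zhang, Xue and Fang \cite{HZXF} combined covariance intersection with the extended state filter of \cite{BXHF}. Their main result \cite[Theorem 2]{HZXF} asserts that the resulting extended state distributed Kalman filter (ESDKF) has uniformly bounded error covariance. Its proof is deferred to a separate full version, which we have not consulted. A proof for a later variant of the filter is given in \cite[Theorem 4.1]{HXZF}.

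The closest proofs known to us are those of \cite[Theorem 4]{HXF}, \cite[Theorem 4.1]{HXZF} and \cite[Theorem 1]{HCSY}. They follow the scheme of \cite{BC}. They also cover situations that lie outside \cite{HZXF} and this paper, such as occasionally singular dynamics or networks that are not connected. The most direct of them, in \cite{HCSY}, has five steps.
\begin{enumerate}
\item Bound the inverse covariances from above, using a uniform positive lower bound on the process noise.
\item Deduce a linear recursive inequality that couples the inverse covariances of all sensors.
\item Unroll it into a double sum whose coefficients are entries of products of adjacency matrices.
\item Bound those entries from below by a reachability lemma.
\item Extract the observability Gramian from the sum.
\end{enumerate}
The noise lower bound in the first step is not among the assumptions of \cite{HZXF}.

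This paper makes two contributions. First, we simplify the argument by working with $P+I$ in place of the covariance bound $P$. The identity absorbs the process noise, so the first step disappears together with its hypothesis. We then compare only two sensors at a time, by an inequality that contains no measurement term. Hence there is no coupled recursion to unroll and no matrix product to estimate. The measurements enter once, through a trace. Two ingredients are inherited: trading additive noise for a multiplicative constant is the idea of \cite[Lemma 1]{BC}, and the growth of a reachable set under joint connectivity is standard in consensus theory (see, e.g., \cite{NO}).

Second, we correct the statement. Read literally, \cite[Theorem 2]{HZXF} is false, since each of its two inequalities needs a condition that is not printed there. These are conditions (B) and (U) in Section II. With them we obtain exactly the asserted conclusion for the unchanged filter. With (B) alone, both the computed bound and the true error covariance are still uniformly bounded.

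Section II states the model and the assumptions. Section III contains the filter and the proofs. Section IV gives the two counterexamples, and Section V concludes.

\subsection{Notations}
For symmetric matrices, $U\le V$ means that $V-U$ is positive semidefinite. We use two elementary facts: inversion reverses this order on positive definite matrices, and $U\le V$ implies $\tr(UZ)\le\tr(VZ)$ for $Z\ge0$. The Euclidean norm and its induced norm are written $\|\cdot\|$. For a random vector $\xi$, put $\Sigma(\xi)=E\{\xi\xi^T\}$. For $b>0$, put $\operatorname{sat}(f,b)=\max\{\min\{f,b\},-b\}$.

\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries in Graph Theory}
The sensors form the set $\mathcal V=\{1,\dots,N\}$. The digraph at time $k$ is described by weights $a_{i,j}(k)\ge0$ with $a_{i,i}(k)>0$ and $\sum_j a_{i,j}(k)=1$. Sensor $i$ receives messages from
\[
\mathcal N_i(k)=\{j:a_{i,j}(k)>0\},
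\]
which contains $i$. The digraphs of a time interval are jointly strongly connected if their union is strongly connected. In that case, $\mathcal V$ is the only nonempty set that contains all neighbors of its members throughout the interval.

\subsection{Problem Formulation}
The system of \cite{HZXF} is
\begin{equation}
\begin{cases}
x_{k+1}=\bar A_kx_k+\bar G_kF(x_k,k)+\bar\omega_k,\\
y_{k,i}=\bar H_{k,i}x_k+v_{k,i},\quad i\in\mathcal V.
\end{cases}
\end{equation}
Here $x_k\in\mathbb R^n$, and $F$ is an unknown $\mathbb R^p$-valued function with a known nominal model $\bar F$. The coefficient matrices and the weights are deterministic. The noises have zero mean and are independent in time, of one another, and of the initial state and estimates. Moreover, $\Sigma(\bar\omega_k)>0$.

Write $F_k=F(x_k,k)$, $u_k=F_{k+1}-F_k$ and $d=n+p$. The extended state $X_k=(x_k^T,F_k^T)^T\in\mathbb R^d$ obeys
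\begin{equation}
\begin{cases}
X_{k+1}=A_kX_k+Du_k+\omega_k,\\
y_{k,i}=H_{k,i}X_k+v_{k,i},
\end{cases}
\end{equation}
where $H_{k,i}=(\bar H_{k,i}\ \ 0)$ and
\[
A_k=\begin{pmatrix}\bar A_k&\bar G_k\\0&I_p\end{pmatrix},\quad
D=\begin{pmatrix}0\\I_p\end{pmatrix},\quad
\omega_k=\begin{pmatrix}\bar\omega_k\\0\end{pmatrix}.
\]
The next four assumptions are those of \cite{HZXF}.

\begin{assum}\label{a1}
For all $k,i,j$,
\[
\Sigma(\omega_k)\le Q_k,\quad \Sigma(v_{k,i})\le R_{k,i},\quad E\{u_k(j)^2\}\le q_k(j),
\]
with $R_{k,i}>0$ and $q_k(j)>0$. The sequences $Q_k$ and $q_k(j)$ are bounded.
\end{assum}

Let $S_{k,i}=H_{k,i}^TR_{k,i}^{-1}H_{k,i}$ be the measurement information. Let $\Phi_{t,s}=A_{t-1}\cdots A_s$ for $t>s$, and $\Phi_{s,s}=I$.

\begin{assum}\label{a2}
There are an integer $\bar N\ge1$ and $\alpha>0$ such that, for every $s\ge0$,
\[
\sum_{j=1}^N\sum_{t=s}^{s+\bar N}\Phi_{t,s}^TS_{t,j}\Phi_{t,s}\ge\alpha I.
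\]
\end{assum}

\begin{assum}\label{a3}
Time is partitioned into consecutive intervals $[k_l,k_{l+1})$ of length at most $k^0$, on each of which the digraphs are jointly strongly connected. The weights take finitely many values.
\end{assum}

\begin{assum}\label{a4}
The initial estimates satisfy $\Sigma(X_0-\hat X_{0,i})\le P_{0,i}$, where $P_{0,i}>0$.
\end{assum}

The first condition missing from \cite{HZXF} is
\begin{equation}
h:=\sup_{k,i}\tr S_{k,i}<\infty. \tag{B}
\end{equation}
It is automatic when $H_{k,i}$ and $R_{k,i}$ are constant or periodic. It also follows from the observability assumption of \cite{HXF}, which \cite{HZXF} cites for Assumption \ref{a2} and which bounds the Gramian on both sides. It is imposed in \cite[Assumption 1]{HCSY} as well, through bounds on the sensor matrices.

The second condition is that, for each $k$,
\begin{equation}
E\{u_k\omega_k^T\}=0\quad\text{or}\quad(1+\theta)\Sigma(\omega_k)\le Q_k, \tag{U}
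\end{equation}
where $\theta>0$ is the parameter of the filter. The first alternative can fail because $u_k$ depends on $x_{k+1}$, and hence on $\omega_k$. The second can always be arranged by enlarging $Q_k$. We do not assume (U). Instead, we set
\[
\kappa=\begin{cases}1&\text{if (U) holds},\\1+\theta&\text{otherwise}.\end{cases}
\]

\section{Main Results}

The ESDKF \cite[Table I]{HZXF} performs three operations at each time $k\ge1$.

\emph{Prediction:}
\begin{align*}
\bar X_{k,i}&=A_{k-1}\hat X_{k-1,i}+D\hat u_{k-1,i},\\
\bar P_{k,i}&=(1+\theta)A_{k-1}P_{k-1,i}A_{k-1}^T+\tfrac{1+\theta}{\theta}\bar Q_{k-1}+Q_{k-1}.
\end{align*}
Here $\bar Q_k=4pD\diag\{q_k(1),\dots,q_k(p)\}D^T$. With $\hat X_{k,i}=(\hat x^T,\hat F^T)^T$, the vector $\hat u_{k,i}$ is obtained from
\[
\bar F(\bar A_k\hat x+\bar G_k\hat F,k+1)-\bar F(\hat x,k)
\]
by applying $\operatorname{sat}(\cdot,\sqrt{q_k(j)})$ to the $j$th entry.

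\emph{Measurement update:}
\begin{align*}
K_{k,i}&=\bar P_{k,i}H_{k,i}^T(H_{k,i}\bar P_{k,i}H_{k,i}^T+R_{k,i})^{-1},\\
\tilde X_{k,i}&=\bar X_{k,i}+K_{k,i}(y_{k,i}-H_{k,i}\bar X_{k,i}),\\
\tilde P_{k,i}&=(I-K_{k,i}H_{k,i})\bar P_{k,i}.
\end{align*}

\emph{Local fusion:}
\begin{align*}
P_{k,i}^{-1}&=\textstyle\sum_j a_{i,j}(k)\tilde P_{k,j}^{-1},\\
\hat X_{k,i}&=P_{k,i}\textstyle\sum_j a_{i,j}(k)\tilde P_{k,j}^{-1}\tilde X_{k,j}.
\end{align*}

Since $\Sigma(\bar\omega_k)>0$ and $q_k(j)>0$, every $\bar P_{k,i}$ is positive definite. The matrix inversion lemma gives the usual identities
\begin{equation}\label{info}
\tilde P_{k,i}^{-1}=\bar P_{k,i}^{-1}+S_{k,i},\qquad K_{k,i}=\tilde P_{k,i}H_{k,i}^TR_{k,i}^{-1},
\end{equation}
so $\tilde P_{k,i}$ and $P_{k,i}$ are positive definite too. Let $\bar e_{k,i}$, $\tilde e_{k,i}$ and $e_{k,i}$ denote $X_k-\bar X_{k,i}$, $X_k-\tilde X_{k,i}$ and $X_k-\hat X_{k,i}$.

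We begin with consistency. Apart from the factor $\kappa$, the argument is the standard one \cite{JU,HXF,BXHF}.

\begin{thm}\label{t1}
Under Assumptions \ref{a1} and \ref{a4}, $\Sigma(e_{k,i})\le\kappa P_{k,i}$ for all $k\ge0$ and $i\in\mathcal V$.
\end{thm}

\begin{proof}
For weights $\lambda_j\ge0$ with sum one, convexity of the square gives
\begin{equation}\label{conv}
\Sigma\big(\textstyle\sum_j\lambda_j\xi_j\big)\le\sum_j\lambda_j\Sigma(\xi_j).
\end{equation}
In particular, the weights $\frac1{1+\theta}$ and $\frac\theta{1+\theta}$ give
\begin{equation}\label{young}
\Sigma(\xi+\zeta)\le(1+\theta)\Sigma(\xi)+\tfrac{1+\theta}\theta\Sigma(\zeta).
\end{equation}

The claim holds at time $0$. Suppose that it holds at time $k-1$, and omit the indices $k-1$ and $i$ from the quantities of that time. Then $\bar e_{k,i}=Ae+\omega+D\delta$ with $\delta=u-\hat u$. As $E\{\delta(j)^2\}\le4q(j)$, splitting $\delta$ into its coordinates and using \eqref{conv} with weights $1/p$ yields $\Sigma(D\delta)\le\bar Q$.

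The noise $\omega$ is uncorrelated with $e$ and $\hat u$. If it is also uncorrelated with $u$, apply \eqref{young} to $Ae+D\delta$ and add $\Sigma(\omega)\le Q$. If not, then $(1+\theta)\Sigma(\omega)\le\kappa Q$, and we apply \eqref{young} to $(Ae+\omega)+D\delta$. In both cases,
\[
\Sigma(\bar e_{k,i})\le(1+\theta)A\Sigma(e)A^T+\tfrac{1+\theta}\theta\bar Q+\kappa Q\le\kappa\bar P_{k,i}.
\]

By \eqref{info},
\[
\tilde P_{k,j}^{-1}\tilde e_{k,j}=\bar P_{k,j}^{-1}\bar e_{k,j}-H_{k,j}^TR_{k,j}^{-1}v_{k,j}.
\]
The two terms are uncorrelated, so this vector has second moment at most $\kappa\bar P_{k,j}^{-1}+S_{k,j}\le\kappa\tilde P_{k,j}^{-1}$. Finally, $P_{k,i}^{-1}e_{k,i}$ is the average of these vectors with weights $a_{i,j}(k)$. Hence \eqref{conv} gives $\Sigma(P_{k,i}^{-1}e_{k,i})\le\kappa P_{k,i}^{-1}$, which is the claim at time $k$.
\end{proof}

We now prove the main theorem. When (U) holds, $\kappa=1$ and its conclusion is exactly that of \cite[Theorem 2]{HZXF}.

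\begin{thm}\label{t2}
Let Assumptions \ref{a1}--\ref{a4} and condition (B) hold, and let $\{A_k:k\ge1\}$ lie in a compact set of nonsingular matrices. Then there is $\hat P>0$ such that
\[
\kappa^{-1}\Sigma(e_{k,i})\le P_{k,i}\le\hat P\qquad(k\ge0,\ i\in\mathcal V).
\]
\end{thm}

\begin{proof}
The first inequality is Theorem \ref{t1}. For the second, let $a\in(0,1]$ be the least positive weight. Choose $\mu$ and $\rho$ such that $\|A_t\|,\|A_t^{-1}\|\le\mu$ and $\frac{1+\theta}\theta\bar Q_t+Q_t\le\rho I$ for $t\ge1$. Put
\[
M_{t,j}=P_{t,j}+I,\qquad c=a^{-1}\max\{1+\theta,(1+\rho)\mu^2\}.
\]

\emph{Step 1: one link.} For $m\in\mathcal N_j(t)$, the fusion rule and \eqref{info} give $P_{t,j}^{-1}\ge a\bar P_{t,m}^{-1}+aS_{t,m}$. Keeping only the first term, we get $aP_{t,j}\le\bar P_{t,m}$, and therefore
\[
aM_{t,j}\le(1+\theta)A_{t-1}P_{t-1,m}A_{t-1}^T+(1+\rho)I.
\]
For $t\ge2$ we have $I\le\mu^2A_{t-1}A_{t-1}^T$, so
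\begin{equation}\label{link}
M_{t,j}\le c\,A_{t-1}M_{t-1,m}A_{t-1}^T.
\end{equation}
Keeping only the second term, with $m=j$, we get $aS_{t,j}\le P_{t,j}^{-1}$. Thus, for $t\ge1$,
\begin{equation}\label{own}
\tr(S_{t,j}M_{t,j})\le d/a+h.
\end{equation}

\emph{Step 2: the network.} Let $L=\bar N+Nk^0$. Fix $i$ and $k>L$, and put $s=k-L$. For $s\le t\le k$, define
\[
Y_t=\Phi_{k,t}^{-1}M_{k,i}\Phi_{k,t}^{-T},\qquad
\mathcal U_t=\{j:Y_t\le c^{k-t}M_{t,j}\}.
\]
Then $i\in\mathcal U_k$. Since $Y_t=A_{t-1}Y_{t-1}A_{t-1}^T$, inequality \eqref{link} shows that $j\in\mathcal U_t$ implies $\mathcal N_j(t)\subseteq\mathcal U_{t-1}$. Hence $\mathcal U_t$ never loses a member as $t$ decreases. By Assumption \ref{a3}, it gains one across each interval $[k_l,k_{l+1})$ until it equals $\mathcal V$. Any $Nk^0$ consecutive instants contain $N-1$ whole intervals. So $\mathcal U_t=\mathcal V$ for $s\le t\le k-Nk^0=s+\bar N$.

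\emph{Step 3: the trace.} Note that $Y_t=\Phi_{t,s}Y_s\Phi_{t,s}^T$ and $c\ge1$. Assumption \ref{a2}, Step 2 and \eqref{own} give, in turn,
\begin{align*}
\alpha\tr Y_s&\le\sum_{j=1}^N\sum_{t=s}^{s+\bar N}\tr(S_{t,j}Y_t)
\le c^L\sum_{j=1}^N\sum_{t=s}^{s+\bar N}\tr(S_{t,j}M_{t,j})\\
&\le c^LN(\bar N+1)(d/a+h).
\end{align*}
Since $P_{k,i}\le Y_k\le\mu^{2L}(\tr Y_s)I$, we conclude that
\begin{equation}\label{explicit}
P_{k,i}\le\frac{(c\mu^2)^LN(\bar N+1)(d/a+h)}{\alpha}\,I\qquad(k>L).
\end{equation}
Enlarging the constant to cover the finitely many matrices with $k\le L$ gives $\hat P$.
\end{proof}

The bound \eqref{explicit} does not depend on the initial matrices. It uses no uniform lower bound on $Q_k$ or $q_k(j)$, and the finiteness of the set of weights enters only through $a>0$.

The same proof also handles sensors that violate (B), provided Assumption \ref{a2} holds with $S_{t,j}$ replaced by
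\[
S'_{t,j}=H_{t,j}^T(R_{t,j}+H_{t,j}H_{t,j}^T)^{-1}H_{t,j}.
\]
Indeed, $S'_{t,j}\le S_{t,j}$ and $S'_{t,j}\le I$. So \eqref{own} holds for $S'_{t,j}$ with $h=d$, and Step 3 applies to these matrices.

\section{Counterexamples}

Both examples have one sensor, whose index is omitted. In both, $\theta>0$ is arbitrary, $\bar F=0$, $x_0=0$, $\hat X_0=0$, and $A_k=A$ is constant and nonsingular. Both satisfy Assumptions \ref{a1}--\ref{a4}.

\subsection{Unboundedness without Condition (B)}
Take $n=2$, $p=1$, $F=0$, standard Gaussian noises, $R_k=q_k=1$, $Q_k=P_0=I_3$, and
\[
\bar A_k=I_2,\quad\bar G_k=(1,0)^T,\quad\bar H_k=\big(k+1,\ (-1)^k\big).
\]

To check Assumption \ref{a2}, fix $z\in\mathbb R^3$. Let $\eta_t=H_t\Phi_{t,s}z$ and $m=\max_{s\le t\le s+2}|\eta_t|$. Then
\[
\frac{\eta_t-(-1)^tz_2}{t+1}=z_1+(t-s)z_3.
\]
The second difference of the right side vanishes. This expresses $(-1)^sz_2$ as a convex combination of $\eta_s$, $-\eta_{s+1}$ and $\eta_{s+2}$, so $|z_2|\le m$. Taking $t=s$ and $t=s+1$ then gives $|z_1|\le2m$ and $|z_3|\le4m$. Thus $\|z\|^2\le21m^2$, and Assumption \ref{a2} holds with $\bar N=2$ and $\alpha=1/21$.

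Now put
\[
w_k=\Big(\frac{(-1)^{k+1}}{k+1},1,0\Big)^T,\qquad r_k=(w_k^TP_k^{-1}w_k)^{1/2}.
\]
Since $H_kw_k=0$, identity \eqref{info} gives $r_k^2=w_k^T\bar P_k^{-1}w_k$ for $k\ge1$. Also $\|w_k-Aw_{k-1}\|\le2/k$, $\bar P_k\ge I$, and $\bar P_k\ge(1+\theta)AP_{k-1}A^T$. The triangle inequality for the norm defined by $\bar P_k^{-1}$ yields
\[
r_k\le(1+\theta)^{-1/2}r_{k-1}+2/k.
\]
Hence $r_k\to0$. As $\|w_k\|\ge1$, we get $\|P_k\|\ge r_k^{-2}\to\infty$, so no bound $\hat P$ exists.

\subsection{Inconsistency without Condition (U)}
Take $n=p=1$, $\bar A_k=\bar G_k=\bar H_k=1$ and $F(x,k)=\operatorname{sat}(x,1)$. Let the noises be independent uniform random signs. Set $Q_k=\diag\{1,0\}$, $R_k=1$, $q_k=4$ and $P_0=\varepsilon I$. The extended system is time-invariant and observable, so Assumption \ref{a2} and (B) hold.

Here $X_1=(\bar\omega_0,\bar\omega_0)^T$ and $\bar X_1=0$. Write $b=16(1+\theta)/\theta$. As $\varepsilon\to0$,
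\[
\bar P_1\to\diag\{1,b\},\quad K_1\to(\tfrac12,0)^T,\quad P_1\to\diag\{\tfrac12,b\}.
\]
Thus $e_1\to((\bar\omega_0-v_1)/2,\ \bar\omega_0)^T$, and
\[
P_1-\Sigma(e_1)\to\begin{pmatrix}0&-1/2\\-1/2&b-1\end{pmatrix}.
\]
The limit has determinant $-1/4$. Therefore $\Sigma(e_1)\le P_1$ fails for all small $\varepsilon>0$.

\section{Conclusion}
Under the assumptions of \cite{HZXF} and bounded measurement information, the boundedness of the ESDKF follows from a comparison of $P+I$ across one link, the growth of a set of sensors, and a trace inequality. The computed matrix bounds the true error covariance under (U), and does so up to the factor $1+\theta$ in general. The two examples show that the original conclusion can fail if either added condition is removed.

\end{document}
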